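# Stock-Outs, Smooth Demand, and Inexact Feedback in an Integrated Supply Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a vertically integrated supply chain that repeatedly chooses a retail price and an order quantity, against costs and demand curves fixed in advance by an adversary. Cesa-Bianchi, Cesari, Osogami, Scarsini, and Wasserkrug showed that the optimal regret with exact censored sales is $T^{2/3}$, up to logarithmic factors. We determine how far this rate improves when the demand curves are $\beta$-Hölder, for any $\beta\ge1$. We allow feedback of accuracy $\sigma\in[0,1]$: either sales are recorded with independent zero-mean errors of size at most $\sigma$, or only the profit is observed and the cost is known to within $\sigma$. In both cases the minimax regret is
$$T^{\frac{\beta+1}{2\beta+1}}+\sigma^{4/5}\,T^{3/5}$$
up to a factor of order $\ln^3T$. With exact feedback, the exponent therefore tends to $1/2$ as smoothness grows. For any fixed $\sigma>0$ it stops at $3/5$, and this lower bound holds even for i.i.d. affine demand curves. Our upper bounds use minimax duality and do not provide an efficient algorithm.

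## 1 Introduction

A newsvendor who also sets the retail price sells the smaller of two amounts: the stock, and the demand at that price. The profit thus has a kink where the stock runs out, however regular the demand curve may be. When the curve changes from round to round, the kink moves with it.

Cesa-Bianchi et al. [5, Section 4] use an adversarial version of this problem to model a vertically integrated supply chain. Their algorithm, Exp3-VI, has regret $O(T^{2/3}\ln T)$. Their matching lower bound uses demand curves that jump from one to zero, so it leaves room for improvement when demand responds smoothly to the price. Their algorithm also uses exact sales figures to reconstruct the profit of smaller orders. In practice sales may be miscounted, or the planner may see only the bottom line. We show that these two issues are linked: the gain from smoothness depends on the accuracy of the feedback.

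**Our contribution.** For every Hölder exponent $\beta\ge1$ and accuracy $\sigma\in[0,1]$, we prove that the minimax regret against an oblivious adversary is $T^{(\beta+1)/(2\beta+1)}+\sigma^{4/5}T^{3/5}$, up to logarithmic factors (Theorem 1). The case $\sigma=0$ is the protocol of [5], whose rate we improve for every $\beta>1$.

The main lower bound is Theorem 2. For $\sigma\ge T^{-1/8}$, it forces regret of order $\sigma^{4/5}T^{3/5}$ in a very simple market, where each round's demand is either $1-p$ or does not depend on the price $p$. The expected profit is maximal along a whole curve of price–quantity pairs, and stock-outs allow a small improvement to be hidden anywhere along a stretch of that curve.

The matching upper bound (Theorem 3) rests on two facts. First, the observed loss can be split into layers according to the value of the unsold stock. Each layer is observable, and all but a bottom layer of height about $\sigma$ are smooth functions of the action. Second, for $\beta\ge2$, about $\varepsilon^{-1/2}$ test actions suffice to reveal any improvement of size $\varepsilon$, although actions are two-dimensional and the profit is not concave.

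Finally, for arbitrary non-increasing demand curves, the $O(T^{2/3}\ln T)$ bound of [5] can be achieved from the profit alone (Proposition 2). The richer feedback used by Exp3-VI thus changes the optimal exponent exactly when $\beta>2$.

**Related work.** The $T^{2/3}$ lower bound for posted prices is due to Kleinberg and Leighton [11]. Wang et al. [14] obtain the exponent $(k+1)/(2k+1)$ for stochastic pricing with $k$-times differentiable demand and no stock limit. Our Proposition 1 adapts the standard construction for that rate.

Chen et al. [7] study joint pricing and ordering with censored demand, a fixed twice differentiable demand curve, and i.i.d. additive noise. Without concavity, they obtain the optimal rate $T^{3/5}$. Their lower bound comes from the unknown nonparametric curve, whereas ours holds for affine curves. Han et al. [9] consider a stochastic contextual version of the joint problem. In Xu et al. [15] and Zhang et al. [16], the stock is chosen by an adversary and the learner only sets the price. Lugosi et al. [12] treat adversarial censored demand without pricing. We know of no earlier work giving the optimal rate for the adversarial joint problem with Hölder demand and $\beta>1$, or its dependence on the accuracy of the feedback.

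Our upper bound follows the minimax approach of Bubeck et al. [3] and the information-theoretic analysis of Russo and Van Roy [13]. Lemma 2 is a low-dimensional form of the exploration arguments used in bandit convex optimization [2, 4, 10]. The layers are a Whitney-type decomposition. Trading the range of a layer against its complexity is in the spirit of algorithmic chaining [6]. In the lower bound, hiding an oscillating perturbation under a convolution is a familiar device from deconvolution [8].

## 2 Vertical integration with inexact feedback

In this section we describe the model and state the main result.

**The protocol.** Fix a horizon $T\ge3$ and an accuracy $\sigma\in[0,1]$. Before play begins, an adversary fixes costs $c_t\in[0,1]$, announced costs $w_t\in[0,1]$, and non-increasing demand curves $d_t:[0,1]\to[0,1]$. The profit of the price $p$ and the quantity $q$ is
$$r_t(p,q):=p\min\{q,d_t(p)\}-c_tq .$$
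In round $t=1,\dots,T$:

1. The supplier announces $w_t$.
2. The retailer chooses $(P_t,Q_t)\in[0,1]^2$, possibly at random.
3. The chain earns $r_t(P_t,Q_t)$ and the retailer receives feedback.

We consider two feedback models.

- **Noisy sales.** Here $w_t=c_t$, and the retailer sees $\min\{Q_t,d_t(P_t)\}+e_t$. The errors $e_t\in[-\sigma,\sigma]$ have mean zero and are independent of each other and of the retailer's randomization. The adversary fixes their laws.
- **Profit only.** Here $|c_t-w_t|\le\sigma$, and the retailer sees $r_t(P_t,Q_t)$.

For $\sigma=0$, the first model is that of [5], and the second gives the same information at every positive price. For $\sigma=1$, the second model is ordinary bandit feedback. The regret is
$$R_T:=\sup_{(p,q)\in[0,1]^2}\sum_{t=1}^T r_t(p,q)-\mathbb E\sum_{t=1}^T r_t(P_t,Q_t).$$

Fix $\beta\ge1$ and $L\ge1$, and set $k:=\lceil\beta\rceil-1$ and $\alpha:=\min\{\beta,2\}$.

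**Assumption 1.** Each $d_t$ is $k$ times differentiable, with $|d_t^{(i)}|\le L$ for $1\le i\le k$ and $|d_t^{(k)}(p)-d_t^{(k)}(p')|\le L|p-p'|^{\beta-k}$ for all $p,p'$.

Such a curve is $L$-Lipschitz. By Taylor's theorem, on an interval of length $h\le1$ it is within $Lh^\beta$ of a polynomial of degree at most $k$, and within $Lh^\alpha$ of an affine function. Affine demand curves satisfy Assumption 1 for all $\beta$ and $L$.

**The minimax regret.** Let $R_T^\star(\beta,\sigma)$ be the infimum, over strategies that know $T,\beta,L,\sigma$, of the worst-case regret under Assumption 1. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $\beta$ and $L$. The same convention applies to $O(\cdot)$.

**Theorem 1.** *In both feedback models, for all $\beta\ge1$, $\sigma\in[0,1]$, and $T\ge3$,*
$$T^{\frac{\beta+1}{2\beta+1}}+\sigma^{4/5}T^{3/5}\ \lesssim\ R_T^\star(\beta,\sigma)\ \lesssim\ \Big(T^{\frac{\beta+1}{2\beta+1}}+\sigma^{4/5}T^{3/5}\Big)\ln^3T .$$

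For $\beta\le2$, the first term always dominates. For $\beta>2$, the second term takes over once $\sigma$ exceeds $T^{-(\beta-2)/(8\beta+4)}$.

## 3 Lower bounds

In this section we use environments that draw the data of each round i.i.d. A lower bound on the expected regret against the action with the best mean profit then holds for at least one realization of the costs and demand curves.

We begin with a standard testing lemma in the style of [1], proved in Appendix A.1. For densities $\mu,\mu_0$, write $\chi^2(\mu\|\mu_0):=\int(\mu-\mu_0)^2/\mu_0$.

**Lemma 1.** *Consider i.i.d. environments $0,1,\dots,N$, where $N\ge4$, with the same constant announced cost. Let $\mu_i^x$ be the law of the feedback from action $x$ in environment $i$. Suppose that:*

1. *There are disjoint sets of actions $A_1,\dots,A_N$ such that, in environment $i\ge1$, the mean profit of every action outside $A_i$ is at least $\Delta$ below the optimum.*
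2. *For every $x$, we have $\mu_i^x\ge\mu_0^x/2$ for all $i$, and $\sum_{i=1}^N\chi^2(\mu_i^x\|\mu_0^x)\le N/(16T)$.*

*Then every strategy has expected regret at least $T\Delta/2$ in some environment.*

Given $N$, put $h:=1/(2N)$, $z_i:=\frac12+(i-1)h$, and $I_i:=(z_i,z_i+h)$. Fix a $C^\infty$ function $G:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and maximum $1$. Note that $\max G'\ge1$.

**Affine demand.** We can now show that smoothness cannot compensate for inexact feedback.

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that the following holds in both feedback models. If $T^{-1/8}\le\sigma\le1$, then every strategy has expected regret at least $\gamma\,\sigma^{4/5}T^{3/5}$ in some i.i.d. environment with affine demand curves.*

*Proof.* All constants in this proof are absolute. Let $N:=\lceil4\sigma^{-2/5}T^{1/5}\rceil$. Then
$$h\le\sigma^{2/5}T^{-1/5}\le\sigma^2, \tag{1}$$
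where the second inequality is equivalent to $\sigma\ge T^{-1/8}$.

**Errors.** Let $\xi_t$ be i.i.d. with density $\nu(x)$ proportional to $(1-x^2)^6$ on $[-1,1]$. Always announce $w_t=1/4$. For noisy sales, set $c_t=1/4$ and $e_t=\sigma\xi_t$. For profit-only feedback, set $c_t=(1-\sigma\xi_t)/4$. The mean cost is $1/4$ in both cases.

The function $(\nu^{(j)})^2/\nu$ is bounded on $(-1,1)$ for $j\le3$. Hence the density $\nu_\tau$ of $\tau\xi_t$ satisfies
$$\int\frac{(\nu_\tau^{(j)})^2}{\nu_\tau}\lesssim\tau^{-2j},\qquad j=1,2,3. \tag{2}$$

**A curve of optimal actions.** In each round, toss an independent fair coin. On heads, let $d_t(p)=1-p$. On tails, let $d_t$ be the constant $Z_t\in[0,1]$, drawn independently. In environment $0$, let
$$\mathbb P(Z_t>z)=(1+2z)^{-1/2},\qquad 0\le z<1 .$$
Thus $Z_t$ has density at least $1/6$ on $(0,1)$ and an atom of mass greater than $1/2$ at $1$. Also, $\mathbb E\min\{q,Z_t\}=\sqrt{1+2q}-1$. With $p^\star(q):=\frac12\sqrt{1+2q}\in[\frac12,1]$, we obtain
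$$\mathbb E\,r_t(p,q)\le\frac p2(1-p)+\frac p2\big(\sqrt{1+2q}-1\big)-\frac q4=\frac18-\frac12\big(p-p^\star(q)\big)^2 .$$
Equality holds when $q\ge1-p$. So every pair $(p^\star(q),q)$ with $q\ge1/2$ is optimal, with mean profit $1/8$.

**Perturbations.** Let $\Psi_i(z):=ah^3G((z-z_i)/h)$, where the constant $a>0$ is small enough that $|\Psi_i'''|\le1/12$. In environment $i$, subtract $\Psi_i'''$ from the density of $Z_t$. The result is a probability law that is at least half the original one, so $\mu_i^x\ge\mu_0^x/2$.

The survival function of $Z_t$ increases by $\Psi_i''$. Hence $\mathbb E\min\{q,Z_t\}$ increases by $\Psi_i'(q)$, and the mean profit increases by $p\Psi_i'(q)/2$. The first condition of Lemma 1 therefore holds with
$$A_i=\{(p,q):q\in I_i\},\qquad \Delta=ah^2/4 .$$

**Information.** We also show the coin to the retailer, which can only help. Fix $x=(p,q)$. If the coin shows heads, or if $q\le1/2$, the feedback has the same law in all environments. Otherwise it is equivalent to
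$$\theta\min\{q,Z_t\}+\tau\xi_t,$$
where $(\theta,\tau)=(1,\sigma)$ for noisy sales and $(\theta,\tau)=(p,\sigma q/4)$ for profit-only feedback. In both cases $\theta\in[0,1]$ and $\tau\ge\sigma/8$.

Let $m_i$ be the density of this variable in environment $i$. Then
$$m_0(y)\ge\frac12\nu_\tau(y-\theta q)+\frac16\int_0^q\nu_\tau(y-\theta z)\,dz. \tag{3}$$
Write $F(z):=\nu_\tau(y-\theta z)$. Three integrations by parts give
$$m_i(y)-m_0(y)=-\int_0^1F(\min\{q,z\})\Psi_i'''(z)\,dz=F'(q)\Psi_i'(q)-F''(q)\Psi_i(q)+\int_0^qF'''\Psi_i .$$
We compare the two boundary terms with the first term of (3). For the integral, the Cauchy–Schwarz inequality gives
$$\Big(\int_0^qF'''\Psi_i\Big)^2\le\int_0^q\nu_\tau(y-\theta z)\,dz\cdot\int_0^q\frac{(\nu_\tau''')^2}{\nu_\tau}(y-\theta z)\,\Psi_i(z)^2\,dz,$$
which we compare with the second term of (3). Integrating over $y$ and using (2),
$$\chi^2(m_i\|m_0)\lesssim\frac{\Psi_i'(q)^2}{\sigma^2}+\frac{\Psi_i(q)^2}{\sigma^4}+\frac1{\sigma^6}\int_0^1\Psi_i^2 .$$
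The functions $\Psi_i$ have disjoint supports. Summing over $i$ and using both inequalities in (1),
$$\sum_{i=1}^N\chi^2(\mu_i^x\|\mu_0^x)\lesssim a^2\Big(\frac{h^4}{\sigma^2}+\frac{h^6}{\sigma^6}\Big)\le\frac{2a^2h^4}{\sigma^2}\le\frac{2a^2}{hT}=\frac{4a^2N}{T}.$$
For a small enough constant $a$, Lemma 1 applies. The regret is at least $aTh^2/8\gtrsim\sigma^{4/5}T^{3/5}$. ∎

With exact sales, an order $q=1$ would reveal $Z_t$ and test all the perturbations at once. The errors blur the perturbations lying below the order. What remains is essentially their effect at the stock-out point, which can be tested in only one interval $I_i$ at a time.

**Exact feedback.** The other term of Theorem 1 is already present without costs or errors. The proof is in Appendix A.2.

**Proposition 1.** *In both feedback models, $R_T^\star(\beta,\sigma)\gtrsim T^{(\beta+1)/(2\beta+1)}$ for every $\sigma\in[0,1]$.*

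If $\sigma<T^{-1/8}$, then $\sigma^{4/5}T^{3/5}<\sqrt T\le T^{(\beta+1)/(2\beta+1)}$. Theorem 2 and Proposition 1 therefore give the lower bound of Theorem 1 for all $\sigma$.

## 4 Matching the lower bounds

We handle both feedback models through a single problem. Consider arbitrary fixed sequences with $|c_t-w_t|\le\sigma$ and $|e_t|\le\sigma$, and define the loss
$$\ell_t(p,q):=c_tq-p\big(\min\{q,d_t(p)\}+e_t\big)\in[-2,2]. \tag{4}$$
The retailer observes $w_t$ and $\ell_t(P_t,Q_t)$.

Profit-only feedback is the case $e_t=0$. With noisy sales, the retailer can compute $\ell_t(P_t,Q_t)$. A regret bound for (4) then applies conditionally on the errors, and it bounds $R_T$ because $\mathbb E[e_t(P_t-p)]=0$ for every fixed $p$. The upper bound of Theorem 1 thus follows from the next result.

**Theorem 3.** *Under Assumption 1, there is a strategy whose expected regret for the losses (4) is*
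$$O\Big(\big(T^{\frac{\beta+1}{2\beta+1}}+\sigma^{4/5}T^{3/5}\big)\ln^3T\Big).$$

Let $M:=\lceil\ln T\rceil$ and $\Omega:=[1/T,1]\times[0,1]$. A *mixture* is a finite convex combination of losses of the form (4). We write it as $f(p,q)=c_fq-pS_f(p,q)$, where $c_f$ is the average cost and $S_f$ is the average of $\min\{q,d(p)\}+e$. Under Assumption 1, mixtures are $O(1)$-Lipschitz.

**A small set of test actions.** Suppose the retailer expects the loss to be $g$, while the true loss $f$ is small at some action. We look for a short list of actions, depending only on $g$, that contains one whose regret is paid for by the discrepancy $|g-f|$ it reveals. The convex case is proved in Appendix A.3.

**Lemma 2.** *Let $\mathcal X$ be a compact convex subset of $\mathbb R$ or $\mathbb R^2$ with nonempty interior. Let $g:\mathcal X\to[-B,B]$ be continuous and convex, and let $\varepsilon>0$. There is a set $E\subset\mathcal X$ of $O(\ln(2+B/\varepsilon))$ points such that, for every convex $f:\mathcal X\to[-B,B]$ and every $x\in\mathcal X$, some $y\in E$ satisfies*
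$$g(y)-f(x)\le401\big(|g(y)-f(y)|+\varepsilon\big).$$

Mixtures are nearly convex on squares of side $h$, but there are $h^{-2}$ such squares. The next lemma needs only about $h^{-1}$ test actions. The reason is that, after a shear, the near-optimal actions lie close to a monotone curve.

**Lemma 3.** *Under Assumption 1, let $g$ be a mixture and let $h\in[1/T,1]$. There is a set $E\subset\Omega$ of $O(M^3/h)$ points such that, for every mixture $f$ with $c_f\le2c_g+h$ and every $x\in\Omega$, some $y\in E$ satisfies*
$$g(y)-f(x)\lesssim|g(y)-f(y)|+h^\alpha. \tag{5}$$

*Proof.* Let $m:=\min_\Omega g$, and put a minimizer in $E$. This settles the case $f(x)\ge m$, so assume $f(x)<m$.

Let $p_i:=(1+h)^i/T$. The prices $p_i$ cut $\Omega$ into $n$ vertical strips of width at most $h$, where $1/h\le n\lesssim M/h$. A *box of height $D$* is the part of a strip with $q\in[q_0,q_0+D]$.

**One box.** On a box in the strip starting at $p_i$, let $v:=1-p_i/p\in[0,h]$ and
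$$\hat f:=\frac{p_i}{p}(f-m)=c_fq-m-(c_fq_0-m)v-c_f(q-q_0)v-p_iS_f .$$
The function $v$ is within $h^2$ of the affine function $(p-p_i)/p_i$, and $|c_fq_0-m|\le3$. Replacing each demand curve by an affine approximation shows that $S_f$ is within $Lh^\alpha$ of a continuous concave function. Finally, $|c_f(q-q_0)v|\le2c_ghD+h^2$. So $\hat f$ is within
$$\delta:=(L+4)h^\alpha+2c_ghD$$
of a continuous convex function bounded by $L+10$. The same holds for $\hat g$.

Apply Lemma 2 to the approximation of $\hat g$, with $\varepsilon=h^2$. This gives $O(M)$ points of the box that do not depend on $f$. If $x$ is in the box, one of these points $y$ satisfies
$$\hat g(y)-\hat f(x)\le401|\hat g(y)-\hat f(y)|+804\delta+401h^2 .$$
Since $g(y)\ge m>f(x)$ and $p_i/p\in[\frac12,1]$, it follows that
$$g(y)-f(x)\le802|g(y)-f(y)|+O(h^\alpha)+4000\,c_ghD. \tag{6}$$

**Choosing the boxes.** Start with the strips. Split a box into its upper and lower halves as long as
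$$D>h\qquad\text{and}\qquad\min_{\text{box}}g-m<8000\,c_ghD .$$
Add the test points of every final box to $E$. In a final box with $D\le h$, the last term of (6) is $O(h^2)$. In any other final box it is at most $(g(y)-m)/2\le(g(y)-f(x))/2$, and can be moved to the left side. This proves (5).

**Counting the boxes.** There are $O(M)$ possible heights, so it suffices to show that $O(n)$ boxes of each height $D>h$ are split. If $c_g=0$, none is. Otherwise let $\lambda:=8000c_ghD$, and mark a point with $g-m<\lambda$ in each split box of height $D$.

Give each point $(p,q)$ the sheared coordinate $z:=q+Lp$. Take marked points $(p,q)$ and $(p',q')$ in strips $i$ and $i'\ge i+2$. Then $1-p/p'\ge h/2$. Suppose that $u:=z-z'>0$. As $u\le q-q'$, both $(p,q-u)$ and $(p',q'+u)$ lie in $\Omega$.

For each demand curve $d$, the Lipschitz property gives $d(p)-(q-u)\le d(p')-q'$. So $u$ additional units sell at least as well starting from $(p',q')$ as from $(p,q-u)$:
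$$S_g(p,q)-S_g(p,q-u)\le S_g(p',q'+u)-S_g(p',q').$$
The function $H:=(g-m)/p=(c_gq-m)/p-S_g$ is nonnegative on $\Omega$. Therefore
$$\frac{2\lambda}{p}\ge H(p,q)-H(p,q-u)+H(p',q')-H(p',q'+u)\ge c_gu\Big(\frac1p-\frac1{p'}\Big)\ge\frac{c_guh}{2p}.$$
We conclude that $z-z'\le32000D$.

List from left to right the even-numbered strips containing marked points. Let $a_j$ and $b_j$ be the least and greatest marked values of $z$ in the $j$-th of them. We have shown that $b_j\le a_{j+1}+32000D$. Since $z\in[0,1+L]$, telescoping gives
$$\sum_j(b_j-a_j)\le1+L+32000\,nD .$$
The $j$-th strip contains at most $3+(b_j-a_j+Lh)/D$ split boxes of height $D$. As $1/D<1/h\le n$, the total is $O(n)$. The odd-numbered strips are counted in the same way. ∎

**Splitting the loss into layers.** Treating the test actions as unrelated arms would give regret about $T^{3/5}$ for $\beta\ge2$. To do better, we isolate the kink in a layer of small range. Let $\rho_0:=\max\{2\sigma,1/T\}$ and $\rho_j:=2^j\rho_0$. Let $J=O(M)$ be the first index with $\rho_J\ge3$.

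**Lemma 4.** *Under Assumption 1, each loss can be written as*
$$\ell_t(p,q)=(w_t-p)q+\phi_{t,*}(p,q)+\sum_{j=0}^{J-1}\phi_{t,j}(p,q)$$
*so that the following hold.*

1. *The value of each term at $(p,q)$ can be computed from $p$, $q$, $w_t$, and $\ell_t(p,q)$.*
2. *$|\phi_{t,*}|\le2\rho_0$ and $|\phi_{t,j}|\le4\rho_j$.*
3. *For every $j$ and integer $K\ge1$, there is a fixed partition of $[0,1]^2$ into $O(K/\rho_j^2)$ rectangles, on each of which $\phi_{t,j}$ is within $O(MK^{-\beta}+1/T)$ of a polynomial of total degree at most $(k+2)M$.*

*Proof.* Let $\zeta$ be the distribution function of $1+U_1+\dots+U_M$, where the $U_i$ are independent and uniform on $[0,1/M]$. It equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

For $i\le M$, the derivative $\zeta^{(i)}$ is $M^i$ times an $i$-fold finite difference of a distribution function. Hence $|\zeta^{(i)}|\le(2M)^i$, almost everywhere when $i=M$. Within distance $1/20$ of any point, the Taylor polynomial of $\zeta$ of degree $M-1$ therefore has error at most
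$$(M/10)^M/M!\le(e/10)^M\le1/T. \tag{7}$$

Define
$$Y:=\ell_t-(w_t-p)q=p\big(q-d_t(p)\big)_++(c_t-w_t)q-pe_t\in[-\rho_0,3],$$
and let $\psi_j(y):=y\big(\zeta(y/\rho_j)-\zeta(y/\rho_{j+1})\big)$. This function vanishes outside $(\rho_j,4\rho_j)$ and is $O(M)$-Lipschitz. Set
$$\phi_{t,j}:=\psi_j(Y),\qquad\phi_{t,*}:=Y\big(1-\zeta(Y/\rho_0)\big).$$
These terms sum to $Y$, because $\zeta(Y/\rho_J)=0$. The first two claims follow.

For the third, remove the positive part from $Y$ to obtain
$$W:=p\big(q-d_t(p)\big)+(c_t-w_t)q-pe_t .$$
If $q\ge d_t(p)$, then $W=Y$. Otherwise $W\le Y\le2\sigma\le\rho_j$, and $\psi_j$ vanishes at both values. Hence $\phi_{t,j}=\psi_j(W)$ everywhere.

Let $N_j:=\lceil C_0/\rho_j\rceil$ for a large constant $C_0$. Use the $KN_j^2$ rectangles of width $1/(KN_j)$ and height $1/N_j$. On one rectangle, replace $d_t$ by its Taylor polynomial. This turns $W$ into a polynomial $\widetilde W$ of total degree at most $k+2$, with $|W-\widetilde W|\le L(KN_j)^{-\beta}$. Thus $|\psi_j(W)-\psi_j(\widetilde W)|\lesssim MK^{-\beta}$.

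Since $W$ is bounded and $O(1)$-Lipschitz, for large $C_0$ the values of $\widetilde W$ on the rectangle are $O(1)$ and lie within $\rho_j/20$ of a single number. By (7), $\psi_j(\widetilde W)$ is then within $O(1/T)$ of a polynomial of degree at most $M$ in $\widetilde W$. ∎

Layer $j$ has range about $\rho_j$ and needs about $K/\rho_j^2$ parameters. The product of the range and the square root of the number of parameters is about $\sqrt K$ for every $j$.

**Worst-case regret.** The last tool is a cell-by-cell version of the linear bandit inequality of [13], proved in Appendix A.4.

**Lemma 5.** *Let $(V,A)$ be a pair of finitely supported random variables, and let $A'$ be a copy of $A$ independent of $V$. Partition the domain of $A$ into $N$ cells, and equip each cell with a linear space of functions of dimension at most $n$, where $n\ge1$. Suppose that every function $g_v$ is, on each cell, uniformly within $\delta$ of a member of that cell's space. Then*
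$$\mathbb E|g_V(A)|\le\sqrt{Nn\,\mathbb E\big[g_V(A')^2\big]}+2\delta\sqrt n .$$

*Proof of Theorem 3.* Fix $h\in[1/T,1]$ and an integer $K\ge1$. Restrict the retailer and the benchmark to the grid
$$\mathcal A:=\{1/T,2/T,\dots,1\}\times\{0,1/T,\dots,1\}.$$
This changes the benchmark by $O(1)$.

**Reduction to a Bayesian problem.** Call the $J+2$ terms of Lemma 4 *layers*. Each has a known bound $b$, namely $1$, $2\rho_0$, or $4\rho_j$. After playing $A_t$, the retailer draws, for each layer $\phi$, a random sign with mean $\phi(A_t)/b$. Only the actions and the signs are remembered.

There are finitely many deterministic rules mapping past signs to actions in $\mathcal A$. As the loss sequence varies, their vectors of expected regrets form a bounded subset of a finite-dimensional space. Apply von Neumann's minimax theorem to finer and finer finite nets of this set. It then suffices to bound the expected regret when the sequence is drawn from a known, finitely supported prior.

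Fix such a prior, and let $X\in\mathcal A$ be the best grid action for the drawn sequence, with ties broken by a fixed rule. Fix a round $t$ and condition on the earlier actions and signs. Let
$$\bar f:=\mathbb E[\ell_t],\qquad f_x:=\mathbb E[\ell_t\mid X=x],$$
for the values $x$ of positive probability. These functions are mixtures.

**Choice of the action.** Let $s(x)$ be the least integer $s\ge0$ with $c_{f_x}\le2^sh$. It takes $O(M)$ values. The mixtures $g_s:=\mathbb E[\ell_t\mid s(X)=s]$ satisfy $c_{f_x}\le2c_{g_{s(x)}}+h$.

Apply Lemma 3 to each $g_s$, and round the test actions to $\mathcal A$. We obtain a map $x\mapsto y(x)\in\mathcal A$, taking $O(M^4/h)$ values, such that
$$g_{s(x)}(y(x))-f_x(x)\lesssim\big|(g_{s(x)}-f_x)(y(x))\big|+h^\alpha+1/T .$$
The retailer plays $A_t:=y(X')$, where $X'$ is an independent draw from the conditional law of $X$.

Write $A:=y(X)$. The conditional expected regret of the round is $\Delta_t=\mathbb E[\bar f(A)-f_X(X)]$. By the triangle inequality,
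$$\Delta_t\lesssim\mathbb E\big|(f_X-\bar f)(A)\big|+\mathbb E\big|(g_{s(X)}-\bar f)(A)\big|+h^\alpha+1/T. \tag{8}$$

**Information.** Let $\mathcal I_t$ be the mutual information, under the conditional law, between $X$ and the action and signs of round $t$. Let $V$ be either $X$ or $s(X)$. For a layer $\phi$ with bound $b$, put $\phi^v:=\mathbb E[\phi\mid V=v]-\mathbb E[\phi]$. The action $A_t$ is conditionally independent of the loss sequence. So Pinsker's inequality and data processing give
$$\mathbb E\big[\phi^V(A_t)^2\big]\le2b^2\,\mathcal I_t .$$
We apply Lemma 5 to the functions $\phi^v$, with $A'=A_t$ and the following parameters.

| Layer | $b$ | $N$ | $n$ | $\delta$ |
|---|---|---|---|---|
| $(w_t-p)q$ | $1$ | $1$ | $2$ | $0$ |
| $\phi_{t,j}$ | $4\rho_j$ | $O(K/\rho_j^2)$ | $O(M^2)$ | $O(MK^{-\beta}+1/T)$ |
| $\phi_{t,*}$ | $2\rho_0$ | $O(M^4/h)$ | $1$ | $0$ |

The second row uses Lemma 4. Averaging preserves the approximation error, and taking a difference at most doubles it. In the third row, the cells are the individual values of the map $y$. Summing over the layers in (8),
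$$\Delta_t\lesssim h^\alpha+M^3K^{-\beta}+\frac{M^2}{T}+M^2\Big(\sqrt K+\frac{\rho_0}{\sqrt h}\Big)\sqrt{\mathcal I_t}.$$

Now remove the conditioning. The chain rule gives $\mathbb E\sum_t\mathcal I_t\le\ln|\mathcal A|\lesssim M$. By the Cauchy–Schwarz inequality, the total expected regret is at most a constant times
$$M^3\Big(TK^{-\beta}+\sqrt{KT}+Th^\alpha+\rho_0\sqrt{T/h}\Big).$$

**Tuning.** Take $K:=\lceil T^{1/(2\beta+1)}\rceil$. The first two terms in parentheses are then $O(T^{(\beta+1)/(2\beta+1)})$. If $\beta\le2$, take $h:=1/K$, and the last two terms obey the same bound. If $\beta>2$, take $h:=\max\{\sigma^{2/5}T^{-1/5},T^{-1/4}\}$, and they are $O(\sigma^{4/5}T^{3/5}+\sqrt T)$. ∎

**Demand without smoothness.** A simpler form of the argument recovers the rate of Exp3-VI from weaker feedback.

**Proposition 2.** *For arbitrary non-increasing demand curves, in both feedback models and for every $\sigma\in[0,1]$, there is a strategy with $R_T=O(T^{2/3}\ln T)$.*

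*Proof.* Let $K:=\lceil T^{1/3}\rceil$, and use the grid $\{0,1/K,\dots,1\}\times\{0,1/T,\dots,1\}$. Rounding a price down to this grid increases (4) by at most $2/K$, by monotonicity of demand. At a fixed price, every mixture is convex and $1$-Lipschitz in $q$.

Use the same Bayesian reduction, with the single layer $\ell_t$ and $b=2$. Apply Lemma 2 to $\bar f(p,\cdot)$ at each grid price $p$, with $\varepsilon=1/T$. After rounding, we obtain a map $y$ with $O(KM)$ values such that
$$\bar f(y(x))-f_x(x)\lesssim|(\bar f-f_x)(y(x))|+1/T .$$
Play $y(X')$ as before. Lemma 5 with single-point cells gives $\Delta_t\lesssim\sqrt{KM\,\mathcal I_t}+1/T$. The regret is therefore $O(T/K+M\sqrt{KT})$. ∎

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[2] A. Agarwal, D. Foster, D. Hsu, S. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 2013.

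[3] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[4] S. Bubeck and R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. *COLT*, 2016.

[5] N. Cesa-Bianchi, T. Cesari, T. Osogami, M. Scarsini, and S. Wasserkrug. Online learning in supply-chain games. arXiv:2207.04054, 2022.

[6] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

[7] B. Chen, Y. Wang, and Y. Zhou. Optimal policies for dynamic pricing and inventory control with nonparametric censored demands. *Management Science*, 2024.

[8] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.

[9] Z. Han, J. Liang, R. Lin, Z. Ding, and J. Zhang. Nonparametric contextual pricing and inventory learning under censored demand. arXiv:2608.30944, 2026.

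[10] E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.

[11] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

[12] G. Lugosi, M. Markakis, and G. Neu. On the hardness of inventory management with censored demand data. arXiv:1710.05739, 2017.

[13] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 2016.

[14] Y. Wang, B. Chen, and D. Simchi-Levi. Multimodal dynamic pricing. *Management Science*, 2021.

[15] J. Xu, Y. Wang, X. Chen, and Y.-X. Wang. Dynamic pricing with adversarially-censored demands. arXiv:2502.06168, 2025.

[16] M. Zhang, Y. Wang, and H. Luo. Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949, 2026.

## A Deferred proofs

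### A.1 Proof of Lemma 1

Let $\mathbb P_i$ be the law of the whole interaction in environment $i$. Since $\mu_i^x\ge\mu_0^x/2$,
$$\mathrm{KL}(\mu_0^x\|\mu_i^x)\le\chi^2(\mu_0^x\|\mu_i^x)\le2\chi^2(\mu_i^x\|\mu_0^x).$$
The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le N/8$. By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_0$ and $\mathbb P_i$, averaged over $i$, is at most $1/4$.

Let $F_i$ be the fraction of rounds with an action in $A_i$. As $\sum_iF_i\le1$,
$$\frac1N\sum_{i=1}^N\mathbb E_iF_i\le\frac1N+\frac14\le\frac12 .$$
Some environment therefore has $\mathbb E_iF_i\le1/2$, and its regret is at least $T\Delta/2$. ∎

### A.2 Proof of Proposition 1

Set $c_t=w_t=e_t=0$, and show the retailer the uncensored demand $d_t(P_t)$. Let $N:=\lceil4T^{1/(2\beta+1)}\rceil$, so that $Th^{2\beta+1}\le1$.

Take a $C^\infty$ function $\omega:[0,1]\to[0,1]$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,1]$. Define $u(p):=1+\int_p^1\omega(s)s^{-2}ds$. Then $u$ is smooth and non-increasing, and $pu(p)\le1$ with equality on $[\frac12,1]$.

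Let $\varphi_0:=0$ and $\varphi_i(p):=ah^\beta G((p-z_i)/h)$. With $U_t$ i.i.d. uniform on $[0,1]$, environment $i$ uses
$$d_t(p):=a\Big(u(p)-\tfrac12+U_t+U_t(1-U_t)\varphi_i(p)\Big).$$
For a small constant $a>0$, these curves take values in $[0,1]$ and satisfy Assumption 1. They are non-increasing, because $u'\le-1$ on $[\frac12,1]$ and $|\varphi_i'|\le1$.

The mean profit is at most $ap\,(u(p)+\varphi_i(p)/6)$, with equality at $q=1$. So the first condition of Lemma 1 holds with $A_i=\{(p,q):p\in I_i\}$ and $\Delta=a^2h^\beta/12$.

For $0\le\varphi\le1/2$, the map $v\mapsto v+\varphi v(1-v)$ is a bijection of $[0,1]$ with derivative in $[1-\varphi,1+\varphi]$. The image of the uniform law thus has density at least $1/2$ and within $2\varphi$ of $1$. Hence $\mu_i^x\ge\mu_0^x/2$, and
$$\sum_i\chi^2(\mu_i^x\|\mu_0^x)\le4a^2h^{2\beta}\le8a^2N/T .$$
For small $a$, Lemma 1 gives regret at least $a^2Th^\beta/24\gtrsim T^{(\beta+1)/(2\beta+1)}$. ∎

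### A.3 Proof of Lemma 2

Subtract $\min g$ from both functions, and let $x_0$ minimize $g$. Put $x_0$ in $E$.

For each $\lambda=2^i\varepsilon\le B$ with $i\ge0$, the set $\{g\le\lambda\}$ is compact and convex with nonempty interior. By John's theorem in dimension at most two, there are affine coordinates in which it contains the unit ball and lies in the concentric ball of radius $2$. Add to $E$ the points of $\mathcal X$ whose norm in these coordinates is at most $16$ and whose coordinates are multiples of $1/4$. This adds $O(1)$ points for each $\lambda$.

Let $\Delta:=-f(x)\le2B$. If $\Delta\le200\varepsilon$, take $y=x_0$. Otherwise, choose $\lambda$ with $200\lambda<\Delta\le400\lambda$ and work in its coordinates.

The origin and the signed unit coordinate vectors belong to $E$, and $g\le\lambda$ at each of them. If one of them, $y$, has $|g(y)-f(y)|\ge\lambda$, then $g(y)+\Delta\le401\lambda$ and we are done.

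In the remaining case $f(0)>-\lambda$, so $x\ne0$. By convexity, $f\le2\lambda$ on the ball of radius $1/2$ about the origin. Let $r:=\|x\|$. The origin is a convex combination of $x$ and $-x/(2r)$, which gives
$$-(2r+1)\lambda\le(2r+1)f(0)\le-\Delta+4r\lambda .$$
Hence $r>30$.

The convex hull of $x$ and the ball of radius $1/2$ therefore contains the ball of radius $1/4$ about $15x/r$. This smaller ball contains a point $y\in E$, with $\|y\|>14$ and $f(y)\le2\lambda$. The point $\frac34x_0+\frac14y$ has norm greater than $2$, so $g$ exceeds $\lambda$ there. By convexity, $g(y)>4\lambda$. Thus $g(y)-f(y)\ge g(y)/2>2\lambda$, and
$$g(y)+\Delta\le202\big(g(y)-f(y)\big).\qquad∎$$

### A.4 Proof of Lemma 5

Let $\pi$ be the law of $A$. For each cell $Q$ with $\pi(Q)>0$, choose an orthonormal basis of its space in $L^2(\pi(\cdot\mid Q))$. For $a\in Q$ with $\pi(a)>0$, let $\kappa(a)$ be the sum of the squares of the basis functions at $a$, and write $Q(a):=Q$. Then $\mathbb E[\kappa(A)\mid A\in Q]\le n$, so
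$$\mathbb E\,\kappa(A)\le n,\qquad\mathbb E\frac{\kappa(A)}{\pi(Q(A))}\le Nn .$$
The function approximating $g_v$ on $Q$ has norm at most $\|g_v\|_{L^2(\pi)}/\sqrt{\pi(Q)}+\delta$ in $L^2(\pi(\cdot\mid Q))$. Expanding it in the basis gives
$$|g_v(a)|\le\delta+\sqrt{\kappa(a)}\,\Big(\frac{\|g_v\|_{L^2(\pi)}}{\sqrt{\pi(Q(a))}}+\delta\Big).$$
Substitute $(V,A)$ for $(v,a)$, take expectations, and apply the Cauchy–Schwarz inequality. The claim follows because $\mathbb E\|g_V\|_{L^2(\pi)}^2=\mathbb E[g_V(A')^2]$. ∎
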